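# A dimension-free number of linear programs for approximate stationary points on polytopes and for $P_*(\kappa)$ linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Ghami and Steihaug [RAIRO-Oper. Res. **44** (2010) 185–205] showed that kernel-function algorithms solve $P_*(\kappa)$ linear complementarity problems (LCPs) within $1+2\kappa$ times their iteration bound for linear optimization (LO). We prove a transfer theorem of this kind in which the LO algorithm is a black box. Given a strictly feasible point, the complementarity gap is reduced by any constant factor with $O(1+\kappa)$ LO problems, each of which has the size and sparsity of the LCP up to logarithmic factors. This follows from a result on arbitrary nonconvex quadratic functions over polytopes with an interior point. A point with Frank–Wolfe gap at most $\delta$ can be found with $O(1+\Delta/\delta)$ such LO problems, where $\Delta$ is the initial suboptimality. The number of problems depends on neither the dimension nor the curvature. For functions whose third derivative over the polytope is bounded by $L$, it increases by $O(\Delta\sqrt L\,\delta^{-3/2})$.

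**Keywords.** Linear complementarity problem, nonconvex quadratic programming, stationary point, Frank–Wolfe gap, extended formulation, complexity.

**Mathematics Subject Classification.** 90C33, 90C20, 90C26, 90C05.

## 1. Introduction

Our starting point is the linear complementarity problem

$$
s=Mx+q,\qquad xs=0,\qquad x,s\ge 0, \tag{1.1}
$$

with a $P_*(\kappa)$ matrix $M\in\mathbf R^{n\times n}$ and $q\in\mathbf R^n$. The case $\kappa=0$ contains linear optimization (LO) and convex quadratic programming. Problem (1.1) asks for a zero of the quadratic function $x^T(Mx+q)$ on a polyhedron. For $\kappa>0$ this function need not be convex.

Kojima *et al.* [14] solved (1.1) with $O((1+\kappa)\sqrt n)$ Newton steps per halving of the gap $x^Ts$. El Ghami and Steihaug [9] carried the kernel-function analysis of Bai *et al.* [1] over to (1.1). For each of their seven kernel functions the result is the LO bound multiplied by $1+2\kappa$. Other methods show the same pattern [16,18], and each needs its own analysis, because the scaled search directions are no longer orthogonal. Recently E.-Nagy and Végh [10] replaced $\kappa$ by its best value under row scaling, at a polynomial cost. Ma *et al.* [17] obtained $O(\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\})$ Newton steps per halving.

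The pattern in [9] suggests that the factor $O(1+\kappa)$ comes from the problem and has nothing to do with the kernel function. Can *every* LO algorithm, used as a black box, solve (1.1) at this extra cost?

This leads to a more general question: how many LO problems are needed to find an approximate stationary point of a nonconvex quadratic function on a polytope? Let $\delta$ be the tolerance, $\Delta$ the initial suboptimality and $C$ the curvature of the function over the polytope.

The Frank–Wolfe method [12] has a dimension-free bound, but it is of order $\delta^{-2}$ and grows with $C$ [15]. Ye's potential reduction methods [19,20] have bounds that are nearly linear in $1/\delta$, but their number of iterations grows polynomially with the dimension. A running time polynomial in $\log(1/\delta)$ and the input size is not expected, since the exact problem is CLS-complete [11].

For general smooth functions, cubic regularization needs $O(\delta^{-3/2})$ evaluations, but each step involves a nonconvex constrained subproblem [5]. Interior-point methods reach this exponent for a scaled stationarity condition [13].

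We prove the following two results.

1. Let the polytope have an interior point, and let the function have a known bound $L$ on its third derivative over the polytope. Then a point with Frank–Wolfe gap at most $\delta$ is found by solving at most
$$129\,\frac{\Delta}{\delta}\,\max\Big\{1,\sqrt{8L/\delta}\Big\}+2$$
LO problems (Theorem 5.1). For quadratic functions $L=0$.

2. Given any strictly feasible point $(x^0,s^0)$ of a $P_*(\kappa)$ LCP, a feasible point with $x^Ts\le\epsilon$ is found by solving
$$O\Big((1+\kappa)\Big(1+\log\frac{(x^0)^Ts^0}{\epsilon}\Big)\Big)$$
LO problems (Theorem 5.4). The value of $\kappa$ need not be known.

In both cases the LO problems exceed the original problem only by logarithmic factors in the number of rows, columns and nonzeros, and it suffices to solve them approximately. As far as we know, both results are new. With existing LO solvers, the second gives $\widetilde O((1+\kappa)n^{2.38})$ arithmetic operations in general, and expected nearly linear time when $\kappa$ and the treewidth are bounded.

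The method builds a polyhedral trust region that is adapted to the indefinite Hessian. From a polytope of directions we keep those that have a small Hessian product with *all* of its members. By LO duality the new polytope has a description of about twice the size, while the bound on its curvature drops to about the square root. After $\log\log(C/\delta)$ rounds the curvature is of the order of $\delta$. A minimax argument shows that either a good descent direction survives all rounds, or an approximate stationary point can be extracted.

Dualizing a "for all" constraint is the standard device of robust optimization [2]. Small polyhedral descriptions of convex quadratic constraints go back to [3], by a different construction. Our treatment of nonquadratic functions uses the contraction of the domain and the affine-invariant constants of [7].

We use the following notation. The all-one vector is $e$. Products and square roots of vectors are taken componentwise, and $\operatorname{nnz}(A)$ is the number of nonzero entries of $A$. Running times count arithmetic operations on real numbers. The symbol $\widetilde O$ hides powers of the logarithms of the dimensions, the bounds on the data, $1+\kappa$ and the inverse tolerances.

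Section 2 contains the definitions and the algorithm. Section 3 constructs the lifted polytopes, and Section 4 analyzes one iteration. Section 5 derives the iteration bounds and applies them to (1.1). Section 6 contains concluding remarks.

## 2. Preliminaries

**Definition 2.1.** Let $\kappa\ge0$. A matrix $M$ is a $P_*(\kappa)$ matrix if

$$
u^TMu+4\kappa\sum_{i=1}^n\max\{u_i(Mu)_i,0\}\ge0\qquad\text{for all }u\in\mathbf R^n.
$$

It is a $P_*$ matrix if this holds for some $\kappa$.

We call $x$ *feasible* for (1.1) if $x\ge 0$ and $Mx+q\ge0$, and *strictly feasible* if both vectors are positive.

**Proposition 2.2** ([14]). *If $M$ is a $P_*$ matrix and (1.1) has a strictly feasible point, then for each $\mu>0$ there is a strictly feasible $y$ with $y(My+q)=\mu e$.*

**Corollary 2.3.** *Under the same assumptions, for each vector $w>0$ there is a strictly feasible $y$ with $y(My+q)=w$.*

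*Proof.* Put $D=\operatorname{diag}(w)^{-1}$. Replacing $M$ by $DM$ multiplies each product $u_i(Mu)_i$ by a fixed positive number, so $DM$ is a $P_*$ matrix. Apply Proposition 2.2 to $(DM,Dq)$ with $\mu=1$. □

Next we specify what is asked of the LO algorithm.

**Definition 2.4.** A system $\xi\ge0$, $B\xi\le a$ is *$\Omega$-regular* if

- the entries of $B$ and $a$ are at most $\Omega$ in absolute value;
- every solution satisfies $e^T\xi\le\Omega$;
- some solution has slack at least $1/\Omega$, that is, $B\xi\le a-e/\Omega$.

An LO problem over such a system is $\Omega$-regular if its objective coefficients are also at most $\Omega$ in absolute value. To *solve* it means to find a feasible point whose objective value is within $1/2$ of the optimum.

Interior-point methods solve such problems with a dependence on $\Omega$ that is polynomial in $\log\Omega$; see Section 5.2.

The general problem of this paper concerns a function $f$ on a polytope

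$$
\mathcal P=\{y\in\mathbf R^n:\ y\ge0,\ Ay\le b\}.
$$

We write $d$ for the number of rows plus the number of columns of $A$. The *Frank–Wolfe gap* of $z\in\mathcal P$ is

$$
G(z):=\max_{y\in\mathcal P}\nabla f(z)^T(z-y).
$$

It is nonnegative and vanishes exactly at the Karush–Kuhn–Tucker points of $\min_{\mathcal P}f$. We assume that numbers $U\ge2$, $C\ge0$ and $L\ge0$ with the following properties are known.

**(A1)** The system that defines $\mathcal P$ is $U$-regular.

**(A2)** The function $f$ is three times continuously differentiable near $\mathcal P$. Its first and second partial derivatives are at most $U$ in absolute value on $\mathcal P$. For all $u\in\mathcal P$ and $h,h'\in\mathcal P-\mathcal P$,

$$
h^T\nabla^2f(u)h\le C,\qquad \big|D^3f(u)[h,h,h']\big|\le L .
$$

One may always take $C=4U^3$. For quadratic $f$ we take $L=0$.

Given $x\in\mathcal P$ and a tolerance $\delta>0$, we put

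$$
\tau:=\min\Big\{1,\sqrt{\frac{\delta}{8L}}\Big\},\qquad c:=\frac8\delta\nabla f(x),\qquad H:=\frac{4\tau}{\delta}\nabla^2f(x), \tag{2.1}
$$

with $\tau=1$ if $L=0$. The algorithm is shown in Figure 1. It uses two LO problems (P) and (D), which are built from $A,b,x,c,H$ and are defined in Section 4.

```
Step(x, δ):
    compute τ, c, H from (2.1);
    solve (P), obtaining h;
    if c^T h ≤ −1 then
        return the descent point x + τh/8;
    else
        solve (D), obtaining g;
        return the terminal point x + τg;

Input: a point x^0 of the polytope; a tolerance δ > 0;
begin
    x := x^0;
    repeat x := Step(x, δ) until a terminal point is returned;
end
```

FIGURE 1. The algorithm for approximate stationary points.

## 3. Properties of the lifted polytopes

In this section and the next, $x\in\mathcal P$ and $\delta$ are fixed. The set of feasible displacements is $\mathcal Q:=\mathcal P-x$. It is convex and contains $0$. We put

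$$
W:=U\max\{1,8/\delta\},\qquad \Gamma:=16W^4,\qquad R:=4+4C/\delta,\qquad \ell:=\log_2R .
$$

The system of $\mathcal P$ is $W$-regular, and the entries of $c$ and $H$ are at most $W$ in absolute value. Hence for $h,h'\in\mathcal Q$,

$$
\|h\|_1\le2W,\qquad |c^Th|\le2W^2,\qquad |h^THh'|\le4W^3,\qquad h^THh\le R. \tag{3.1}
$$

We fix a point $y^\circ\ge0$ with $Ay^\circ\le b-e/W$. It is needed only in the proofs.

Let $m$ be the least nonnegative integer with $2^{m+1}\ge\ell$. Define $t_k:=2^{-2^{m-k}}$ for $k=-1,0,\dots,m$. Then

$$
2^m\le\ell,\qquad t_{-1}\le 1/R,\qquad t_k^2=t_{k-1},\qquad t_k\le t_m=\tfrac12 . \tag{3.2}
$$

We now define linear systems $S_0,\dots,S_{m+1}$. The system $S_k$ is written as $\xi\ge0$, $A_k\xi\le b_k$. The matrix $E_k$ extracts the first $n$ components of $\xi$.

The system $S_0$ is

$$
y\ge0,\qquad Ay\le b,\qquad c^T(y-x)\le1 .
$$

For $0\le k\le m$, the system $S_{k+1}$ has the variables $(\xi,\eta)\ge0$, where $\eta$ has one component for each row of $A_k$. With the abbreviation $h=E_k\xi-x$, its constraints are

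$$
A_k\xi\le b_k, \tag{3.3a}
$$
$$
t_kE_k^THh-A_k^T\eta\le\Gamma^{-k-2}e, \tag{3.3b}
$$
$$
b_k^T\eta-t_kx^THh\le\tfrac32, \tag{3.3c}
$$
$$
e^T\eta\le\tfrac12\Gamma^{k+2}. \tag{3.3d}
$$

The terms with $\Gamma$ serve only to make the systems regular. By induction on $k$,

$$
e^T\xi\le\Gamma^{k+1}\quad\text{for every solution $\xi$ of }S_k, \tag{3.4}
$$

and the entries of $A_k$ and $b_k$ are at most $\Gamma^{k+1}$ in absolute value.

The *lifted polytopes* are

$$
\mathcal D_k:=\{E_k\xi-x:\ \xi\text{ solves }S_k\}.
$$

By (3.3a) we have $\mathcal Q\supseteq\mathcal D_0\supseteq\dots\supseteq\mathcal D_{m+1}$. The first two lemmas describe $\mathcal D_{k+1}$ from the outside and from the inside.

**Lemma 3.1.** *Let $0\le k\le m$. If $h\in\mathcal D_{k+1}$ and $h'\in\mathcal D_k$, then $t_kh^THh'\le2$.*

*Proof.* Let $(\xi,\eta)$ solve $S_{k+1}$ with $h=E_k\xi-x$. Let $\xi'$ solve $S_k$ with $h'=E_k\xi'-x$. Multiply (3.3b) by $\xi'\ge0$ and use (3.4). This gives

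$$
t_k(x+h')^THh\le\eta^TA_k\xi'+\Gamma^{-1}\le b_k^T\eta+\Gamma^{-1}.
$$

By (3.3c), $t_kh^THh'\le\frac32+\Gamma^{-1}\le2$. □

**Lemma 3.2.**

(i) *For $0\le k\le m+1$, the system $S_k$ has a solution with slack at least $\Gamma^{-k-1}$.*

(ii) *Let $0\le k\le m$ and $h\in\mathcal D_k$. If $t_kh^THh'\le1$ for all $h'\in\mathcal D_k$, then $h\in\mathcal D_{k+1}$.*

*Proof.* We first prove a claim. Suppose that $S_k$ has a solution $\xi^\circ$ with slack at least $\Gamma^{-k-1}$. Let $\xi$ be any solution of $S_k$, let $h=E_k\xi-x$, and suppose that

$$
\nu:=\max_{h'\in\mathcal D_k}t_kh^THh'\le1 .
$$

We claim that some $\eta\ge0$ satisfies (3.3b)–(3.3d) with slack at least $\Gamma^{-k-2}$.

The maximum of $(t_kE_k^THh)^T\xi'$ over the solutions $\xi'$ of $S_k$ equals $\nu+t_kx^THh$. By LO duality there is $\eta\ge0$ with

$$
A_k^T\eta\ge t_kE_k^THh,\qquad b_k^T\eta=\nu+t_kx^THh .
$$

So (3.3b) has slack at least $\Gamma^{-k-2}$, and (3.3c) has slack at least $1/2$. Moreover, by (3.1),

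$$
\Gamma^{-k-1}e^T\eta\le\eta^T(b_k-A_k\xi^\circ)\le\nu-t_k(E_k\xi^\circ-x)^THh\le1+2W^3\le\Gamma/4 .
$$

Thus (3.3d) has slack at least $\Gamma^{k+2}/4$. This proves the claim.

For (i), put $h^\circ:=(y^\circ-x)/(16W^3)$. The point $x+h^\circ$ is a convex combination of $x$ and $y^\circ$. It satisfies $A(x+h^\circ)\le b-e/\Gamma$ and $c^Th^\circ\le1/(8W)$. So it solves $S_0$ with slack at least $1/\Gamma$. By (3.1), $t_k(h^\circ)^THh'\le1/8$ for all $h'\in\mathcal Q$ and all $k$. The claim therefore extends this solution to $S_1,\dots,S_{m+1}$ in turn, with the required slacks.

Part (ii) follows from (i) and the claim. □

In particular, $0\in\mathcal D_k$ for every $k$. Define

$$
\mathcal Y:=\operatorname{conv}\bigcup_{k=0}^m t_k\mathcal D_k .
$$

This is a polytope with $0\in\mathcal Y\subseteq\mathcal Q$. The factors $t_k$ were chosen so that its curvature is bounded by an absolute constant.

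**Lemma 3.3.** *Every $g\in\mathcal Y$ satisfies $c^Tg\le\frac12$ and $g^THg\le2$.*

*Proof.* Each $\mathcal D_k$ is convex. So we can write $g=\sum_{k=0}^m\alpha_kt_kh_k$ with $h_k\in\mathcal D_k$, $\alpha_k\ge0$ and $\sum_k\alpha_k=1$. The first inequality follows from $c^Th_k\le1$ and $t_k\le\frac12$.

For the second, it suffices to show that $t_jt_kh_j^THh_k\le2$ whenever $j\le k$. We use (3.2) and Lemma 3.1.

- If $j<k$, then $h_k\in\mathcal D_{j+1}$. So the expression is at most $2t_k\le1$.
- If $j=k\ge1$, then $h_k$ lies in both $\mathcal D_k$ and $\mathcal D_{k-1}$. The expression equals $t_{k-1}h_k^THh_k\le2$.
- If $j=k=0$, the expression equals $t_{-1}h_0^THh_0\le t_{-1}R\le1$. □

## 4. Analysis of the algorithm

The first LO problem looks for a descent direction in the innermost polytope:

$$
\text{minimize } c^Th,\quad\text{where } h=E_{m+1}\xi-x\text{ and }\xi\text{ solves }S_{m+1}. \tag{P}
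$$

The second one serves to maximize over $\mathcal Y$ the concave function

$$
\varphi(g):=\min_{h\in\mathcal Q}\,(c+2Hg)^Th .
$$

Its variables are $\lambda\ge0$ and $(\xi_k,\alpha_k)\ge0$ for $0\le k\le m$. With the abbreviation $g=\sum_{k=0}^mt_k(E_k\xi_k-\alpha_kx)$, it reads

$$
\begin{aligned}
\text{maximize}\quad&-b^T\lambda-(c+2Hg)^Tx\\
\text{subject to}\quad&A_k\xi_k\le\alpha_kb_k\quad(0\le k\le m),\qquad \textstyle\sum_k\alpha_k\le1,\\
&-A^T\lambda-(c+2Hg)\le e/\Gamma,\qquad e^T\lambda\le\Gamma .
\end{aligned} \tag{D}
$$

**Lemma 4.1.** *At every feasible point of* (D) *one has $g\in\mathcal Y$, and the objective value is at most $\varphi(g)+\frac12$. The optimal value of* (D) *is at least $\max_{\mathcal Y}\varphi$.*

*Proof.* If $\alpha_k>0$, then $\xi_k/\alpha_k$ solves $S_k$. If $\alpha_k=0$, then $\xi_k=0$, because the solution set of $S_k$ is nonempty and bounded. Since $0\in\mathcal Y$, the first line of constraints produces exactly the vectors $g\in\mathcal Y$.

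Write $u=c+2Hg$. At a feasible point, every $y\in\mathcal P$ satisfies

$$
u^Ty\ge-\lambda^TAy-e^Ty/\Gamma\ge-b^T\lambda-\tfrac12 .
$$

Subtracting $u^Tx$ gives the first assertion.

Conversely, let $g\in\mathcal Y$. By LO duality there is $\lambda\ge0$ with $A^T\lambda+u\ge0$ and $-b^T\lambda=\min_{y\in\mathcal P}u^Ty$. By (3.1), $\|u\|_\infty\le5W^2$. Hence

$$
e^T\lambda\le W\lambda^T(b-Ay^\circ)\le W\Big(u^Ty^\circ-\min_{y\in\mathcal P}u^Ty\Big)\le10W^4\le\Gamma-1. \tag{4.1}
$$

So this $\lambda$ is feasible, and the objective value equals $\varphi(g)$. □

The next lemma shows that both problems are small and well posed.

**Lemma 4.2.** *Let $N=d+\operatorname{nnz}(A)+\operatorname{nnz}(H)$. Problems* (P) *and* (D) *have $O(d\ell)$ rows and columns and $O(N\ell\log\ell)$ nonzeros. They can be written down in $O(N\ell\log\ell)$ operations. Both are $\Omega$-regular with $\Omega=(m+2)\Gamma^{m+2}$, so that $\log\Omega=O(\log\ell\,\log W)$.*

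*Proof.* Let $d_k$ be the number of rows plus columns of $A_k$. From (3.3),

$$
d_{k+1}=2d_k+2,\qquad \operatorname{nnz}(A_{k+1})\le2\operatorname{nnz}(A_k)+\operatorname{nnz}(H)+2d_k .
$$

Hence $d_k=O(2^kd)$ and $\operatorname{nnz}(A_k)=O(2^k(k+1)N)$. Problem (D) contains the matrices $A_0,\dots,A_m$, one copy of $A^T$, $m+1$ copies of $H$, the $m+1$ columns of the variables $\alpha_k$, and two more rows. The bounds on size and work follow from $2^m\le\ell$.

The bounds on the entries and on the feasible points follow from (3.1), (3.4) and the bound on the entries of $A_k,b_k$. For (P), Lemma 3.2(i) supplies the required slack. For (D), let $\alpha_k=1/(m+2)$, let $\xi_k$ be $\alpha_k$ times the solution from Lemma 3.2(i), and choose $\lambda$ as in (4.1). Every row then has slack at least $\Gamma^{-m-1}/(m+2)$. □

The following lemma is the main step of the analysis. It shows that the lifting can remove all good descent directions only if $\mathcal Y$ contains an approximate stationary point of the quadratic model.

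**Lemma 4.3.** *If $\max_{\mathcal Y}\varphi\le-2$, then the optimal value of* (P) *is at most $-2$.*

*Proof.* The function $(c+2Hg)^Th$ is affine in $g$ and linear in $h$. The sets $\mathcal Y$ and $\mathcal Q$ are nonempty polytopes. By the minimax theorem there is a single $h\in\mathcal Q$ with

$$
(c+2Hg)^Th\le-2\qquad\text{for all }g\in\mathcal Y .
$$

Taking $g=0$ gives $c^Th\le-2$. So $\bar h:=2h/|c^Th|$ lies in $\mathcal Q$ and satisfies $c^T\bar h=-2$. In particular $\bar h\in\mathcal D_0$.

Since $\bar h$ is a positive multiple of $h$, we have $(c+2Hg)^T\bar h\le0$ for all $g\in\mathcal Y$. This says that $g^TH\bar h\le1$. Taking $g=t_kh'$ we obtain

$$
t_k\bar h^THh'\le1\qquad\text{for all }h'\in\mathcal D_k,\quad 0\le k\le m .
$$

Lemma 3.2(ii), applied for $k=0,\dots,m$ in turn, gives $\bar h\in\mathcal D_{m+1}$. □

**Theorem 4.4.** *Assume* (A1) *and* (A2), *and let $z$ be the point returned by* Step$(x,\delta)$. *Then $z\in\mathcal P$, and the following hold.*

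(a) *If $z$ is a descent point, then $f(z)\le f(x)-\tau\delta/129$.*

(b) *If $z$ is a terminal point, then $G(z)\le\delta$ and $f(z)\le f(x)+\delta/3$.*

*Proof.* Both $h$ and $g$ lie in $\mathcal Q$, and $\tau\le1$, so $z\in\mathcal P$. By (2.1), $L\tau^2\le\delta/8$. For $v\in\mathcal Q$ and $0\le\alpha\le1$, Taylor's formula therefore gives

$$
f(x+\alpha\tau v)\le f(x)+\frac{\tau\delta}{8}\Big(\alpha\,c^Tv+\alpha^2v^THv+\frac{\alpha^3}{6}\Big). \tag{4.2}
$$

(a) Here $c^Th\le-1$. As $h\in\mathcal D_{m+1}\subseteq\mathcal D_m$, Lemma 3.1 gives $h^THh\le2/t_m=4$. Taking $\alpha=1/8$ in (4.2), we get

$$
f(z)-f(x)\le\frac{\tau\delta}{8}\Big(-\frac18+\frac1{16}+\frac1{3072}\Big)\le-\frac{\tau\delta}{129}.
$$

(b) Here the computed solution of (P) has $c^Th>-1$. So the optimal value of (P) exceeds $-3/2$. By Lemma 4.3, $\max_{\mathcal Y}\varphi>-2$. By Lemma 4.1, the computed solution of (D) has objective value at least $-5/2$, and it gives $g\in\mathcal Y$ with $\varphi(g)\ge-3$.

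Let $y\in\mathcal P$ be arbitrary. Then $z-y=\tau g-(y-x)$, and Lemma 3.3 yields

$$
(c+2Hg)^T(z-y)\le\tau\big(c^Tg+2g^THg\big)-\varphi(g)\le\tfrac92+3=\tfrac{15}2 .
$$

By (2.1), $\nabla f(x)+\tau\nabla^2f(x)g=\frac\delta8(c+2Hg)$. Taylor's formula for the gradient now gives

$$
\nabla f(z)^T(z-y)\le\frac\delta8\cdot\frac{15}2+\frac{L\tau^2}{2}\le\frac{15\delta}{16}+\frac\delta{16}=\delta .
$$

Hence $G(z)\le\delta$. Finally, (4.2) with $\alpha=1$ and Lemma 3.3 give $f(z)-f(x)\le\frac\delta8\big(\frac12+2+\frac16\big)=\frac\delta3$. □

## 5. Iteration bounds

**Theorem 5.1.** *Assume* (A1) *and* (A2). *Let $x^0\in\mathcal P$, $\delta>0$ and $\Delta=f(x^0)-\min_{\mathcal P}f$. The algorithm of Figure 1 returns a point $z\in\mathcal P$ with $G(z)\le\delta$ and $f(z)\le f(x^0)+\delta/3$ after solving at most*

$$
129\,\frac\Delta\delta\,\max\Big\{1,\sqrt{8L/\delta}\Big\}+2
$$

*LO problems. These have the size and regularity stated in Lemma 4.2, with $\ell=\log_2(4+4C/\delta)$. In particular, for every quadratic function, convex or not, $129\Delta/\delta+2$ LO problems suffice.*

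*Proof.* By Theorem 4.4(a), at most $129\Delta/(\tau\delta)$ calls of Step return a descent point. Each of them solves one LO problem. The last call solves two, and Theorem 4.4(b) applies to its output. □

### 5.1. Application to $P_*(\kappa)$ linear complementarity problems

Let $M$ be a $P_*(\kappa)$ matrix and let $x^0$ be strictly feasible for (1.1). We put

$$
s^0:=Mx^0+q,\qquad f(x):=x^T(Mx+q),\qquad f^0:=f(x^0).
$$

For $K\ge2$ we define the polytope

$$
\mathcal P_K:=\{y\ge0:\ My+q\ge0,\ (s^0)^Ty\le3Kf^0\},
$$

and we write $G_K$ for the Frank–Wolfe gap of $f$ on $\mathcal P_K$.

For row sufficient matrices, every stationary point of $f$ on the feasible set solves (1.1) [6]. We need a quantitative form of this fact. The first lemma is a two-point version of the usual estimate for Newton directions; compare [9, Lemma 4.1] and [14].

**Lemma 5.2.** *Let $z$ and $y$ be feasible, with $s=Mz+q$ and $r=My+q$. Then*

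$$
s^Ty+z^Tr\le f(z)+f(y)+4\kappa\big\|\sqrt{zs}-\sqrt{yr}\big\|_2^2\le(1+4\kappa)\big(f(z)+f(y)\big).
$$

*Proof.* Put $a_i=(z_i-y_i)(s_i-r_i)$. By the inequality of arithmetic and geometric means,

$$
a_i=z_is_i+y_ir_i-(s_iy_i+z_ir_i)\le\big(\sqrt{z_is_i}-\sqrt{y_ir_i}\big)^2\le z_is_i+y_ir_i .
$$

Definition 2.1 with $u=z-y$ gives $-\sum_ia_i\le4\kappa\sum_i\max\{a_i,0\}$. Since $s^Ty+z^Tr=f(z)+f(y)-\sum_ia_i$, the lemma follows. □

**Lemma 5.3.** *Let $K\ge\max\{2,1+4\kappa\}$. If $z\in\mathcal P_K$ and $f(z)\le2f^0$, then $G_K(z)\ge f(z)/K$.*

*Proof.* We show that for every feasible $z$ there is a feasible $y$ with

$$
\nabla f(z)^T(z-y)\ge f(z)/K,\qquad (s^0)^Ty\le K\big(f^0+f(z)\big). \tag{5.1}
$$

If $f(z)\le2f^0$, this $y$ lies in $\mathcal P_K$, which proves the lemma.

First let $z$ be strictly feasible, with $s=Mz+q$. By Corollary 2.3 there is a feasible $y$ such that $r=My+q$ satisfies $yr=(1-1/K)^2zs$. As $4\kappa\le K-1$, Lemma 5.2 gives

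$$
s^Ty+z^Tr\le\Big(1+\Big(1-\frac1K\Big)^2+\frac{K-1}{K^2}\Big)f(z)=\Big(2-\frac1K\Big)f(z).
$$

Since $\nabla f(z)=s+M^Tz$, we obtain

$$
\nabla f(z)^T(z-y)=2f(z)-(s^Ty+z^Tr)\ge f(z)/K .
$$

The second inequality in (5.1) follows from Lemma 5.2 for the pair $x^0,y$, because $f(y)\le f(z)$.

An arbitrary feasible $z$ is the limit of the strictly feasible points $z+(x^0-z)/j$ as $j\to\infty$. The corresponding points $y$ are bounded, by (5.1) and $s^0>0$. Any of their limit points satisfies (5.1) for $z$. □

The constant in Lemma 5.3 is sharp. For $K=1+4\kappa\ge2$, take

$$
M=\begin{pmatrix}0&-1\\K&0\end{pmatrix},\qquad q=\begin{pmatrix}1\\1-K\end{pmatrix},\qquad z=\begin{pmatrix}1\\0\end{pmatrix}.
$$

Then $M$ is a $P_*(\kappa)$ matrix, $f(z)=1$ and $\nabla f(z)=(1,0)^T$. Every feasible $y$ has $y_1\ge1-1/K$.

The algorithm for (1.1) is shown in Figure 2. It maintains a guess $K$ for $1+4\kappa$.

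```
Input: a strictly feasible point x^0; an accuracy parameter ε > 0;
begin
    x := x^0; K := 2;
    while f(x) > ε do
    begin
        z := Step(x, f(x)/(2K)), applied to f on the polytope P_K;
        if z is a descent point or f(z) ≤ f(x)/2 then x := z
        else K := 2K;
    end
end
```

FIGURE 2. The algorithm for $P_*(\kappa)$ LCPs.

**Theorem 5.4.** *Let $M$ be a $P_*(\kappa)$ matrix, let $x^0$ be strictly feasible, and let $0<\epsilon<\min\{1,f^0\}$. Let $V\ge2$ bound the absolute values of the entries of $M,q,x^0,s^0$ and the reciprocals of the entries of $s^0$. Put $\Lambda=\log_2\big(2nV(1+\kappa)/\epsilon\big)$.*

*The algorithm of Figure 2, which does not use $\kappa$, returns a feasible $x$ with $x^T(Mx+q)\le\epsilon$ after at most*

$$
\Big\lceil516\,(1+4\kappa)\ln\frac{f^0}{\epsilon}\Big\rceil+\log_2(1+4\kappa)
$$

*iterations. Each iteration solves at most two LO problems. They have $O(n\Lambda)$ rows and columns and $O((n+\operatorname{nnz}(M))\Lambda\log\Lambda)$ nonzeros, and they are $\Omega$-regular with $\log\Omega=O(\Lambda\log\Lambda)$.*

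*Proof.* We first check the assumptions for $\mathcal P_K$. We have $f^0\le nV^2$, so $e^Ty\le3KnV^3$ on $\mathcal P_K$. The entries of $\nabla f$ are therefore at most $7KnV^4$ in absolute value there. The point $x^0$ has slack at least $\min\{1/V,\epsilon\}$. Hence (A1) and (A2) hold with

$$
U=7KnV^4/\epsilon,\qquad C=4U^3,\qquad L=0,
$$

and these are the values used in Step. The polytopes $\mathcal P_K$ contain $x^0$ and grow with $K$. So $x\in\mathcal P_K$ throughout. By Theorem 4.4, $f(x)$ never increases.

Suppose that $K$ is doubled. Then $z$ is a terminal point with $f(z)>f(x)/2$. Theorem 4.4(b) gives

$$
f(z)\le2f^0,\qquad G_K(z)\le\frac{f(x)}{2K}<\frac{f(z)}K .
$$

By Lemma 5.3, $K<1+4\kappa$. So there are at most $\log_2(1+4\kappa)$ doublings, and $K\le2(1+4\kappa)$ throughout.

In every other iteration, $f(x)$ is at least halved or Theorem 4.4(a) applies with $\tau=1$. In both cases $f(x)$ is multiplied by at most

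$$
1-\frac1{258K}\le1-\frac1{516(1+4\kappa)} .
$$

This proves the iteration bound.

The tolerance in each call is at least $\epsilon/(2K)$. Hence $\ell=O(\Lambda)$ and $\log W=O(\Lambda)$. The remaining assertions follow from Lemma 4.2. □

The algorithm can also be run for an arbitrary matrix $M$, given a strictly feasible point. A doubling of $K$ then proves that $M$ is not a $P_*((K-1)/4)$ matrix, where $K$ is the value before the doubling.

### 5.2. Example: two LO algorithms as black boxes

We illustrate Theorems 5.1 and 5.4 with two published LO algorithms.

**Proposition 5.5** ([4, Theorem 1.1]). *Consider $\min\{p^T\xi:B\xi=a,\ \xi\ge0\}$ with $k$ variables and no redundant constraints. Suppose that $\|\xi\|_1\le\rho$ on the feasible set. For $0<\gamma\le1$, one can compute deterministically, in $O(k^{2.38}\log^2k\,\log(k/\gamma))$ operations, a point $\xi\ge0$ whose objective value exceeds the optimum by at most $\gamma\rho\|p\|_\infty$ and which satisfies*

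$$
\|B\xi-a\|_1\le\gamma\Big(\rho\sum_{i,j}|B_{ij}|+\|a\|_1\Big).
$$

**Proposition 5.6** ([8, Theorem 1.1]). *Consider $\min\{p^T\xi:B\xi=a,\ l\le\xi\le u\}$ with $k$ variables and $B$ of full row rank. Call two rows adjacent if they share a variable, and suppose that a tree decomposition of width $\beta$ of this graph is given. Suppose that some feasible point satisfies $l+\sigma e\le\xi\le u-\sigma e$ with $\sigma>0$, and put $\rho=\|u-l\|_2$. For $0<\gamma\le1/2$, one can compute a feasible point within $\gamma\rho\|p\|_2$ of the optimum in expected time $\widetilde O(k\beta^2\log(\rho/(\gamma\sigma)))$.*

The *graph of $M$* has the vertices $1,\dots,n$. Two distinct vertices $i,j$ are adjacent if $M_{ij}\ne0$ or $M_{ji}\neq0$.

**Corollary 5.7.**

(i) *For quadratic $f$, the output of Theorem 5.1 can be computed deterministically in $\widetilde O((1+\Delta/\delta)\,d^{2.38})$ operations.*

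(ii) *The output of Theorem 5.4 can be computed deterministically in $\widetilde O((1+\kappa)\,n^{2.38})$ operations.*

(iii) *If a tree decomposition of the graph of $M$ with width $w$ and $O(n)$ nodes is given, the output of Theorem 5.4 can be computed in expected time $\widetilde O((1+\kappa)\,n(w+1)^3)$.*

*Proof.* (i), (ii). Take an $\Omega$-regular LO problem with $k$ rows and columns in total. Decrease every right-hand side by $\sigma=1/(8\Omega^3)$. Mix an optimal point with a point of slack $1/\Omega$, giving the latter the weight $1/(8\Omega^2)$. This shows that the tightened problem is feasible and that its optimum is worse by at most $1/4$.

Add slack variables and apply Proposition 5.5 with $\gamma=(k\Omega)^{-O(1)}$, small enough that the residual is at most $\sigma$ and the objective error is at most $1/4$. The output solves the original problem in the sense of Definition 2.4. Now use Lemma 4.2 and the two theorems.

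(iii). We attach each row and column of (P) and (D) to an index $i\in\{1,\dots,n\}$, or we call it global. The variable $y_i$ and the row $(My+q)_i\ge0$ are attached to $i$. A multiplier inherits the status of its row. A row of (3.3b), or of the system $-A^T\lambda-(c+2Hg)\le e/\Gamma$, inherits the status of the corresponding column. All other rows, and the variables $\alpha_k$, are global.

By the recursion (3.3), $O(\Lambda)$ rows and columns are attached to each index, and $O(\Lambda)$ are global. A nonzero entry in a row attached to $i$ and a column attached to $j$ occurs only if $i=j$ or $i,j$ are adjacent.

By duplicating bags we may assume that the given tree is rooted, has degree at most three, and still has $O(n)$ nodes. In each bag, replace every index by its rows and columns, and add all global ones. We obtain a tree decomposition of the row–column incidence graph, with bags of size $\beta=O((w+1)\Lambda)$.

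Next we split rows and columns along the tree.

- For each column, introduce one copy of its variable at every node whose bag contains it. Equate the copies at adjacent nodes.
- Assign each nonzero entry to one node whose bag contains both its row and its column.
- For each row, introduce a partial sum at every node whose bag contains it. Set it equal to the terms of that row assigned to the node, plus the partial sums of that row at the children.

The copies are bounded by $0$ and $2\Omega$, and the partial sums by $\pm2\Omega^2$. For the topmost partial sum of each row, the upper bound is the right-hand side of that row.

This problem is equivalent to the original one and has $O(n\beta)$ variables. The equations determine all variables from the topmost copies, with one equation for each determined variable, so they have full row rank. Assign each copy equation to the lower of its two nodes, and each summation equation to its own node. A variable of a node then occurs only in equations of that node and its neighbors. These sets of at most $4\beta$ equations form a tree decomposition as required in Proposition 5.6.

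Finally, take a point of slack $1/\Omega$ of the original problem and add $1/(2k\Omega^2)$ to each of its components. Its image in the split problem is at distance $(k\Omega)^{-O(1)}$ from all bounds. Proposition 5.6 therefore solves each LO problem in expected time $\widetilde O(n\beta^3)$. Theorem 5.4 completes the proof. □

Table 1 collects the results.

| Problem | Number of LO problems | Total operations |
|---|---|---|
| $G(z)\le\delta$, smooth $f$ | $O(1+\Delta/\delta+\Delta\sqrt L\,\delta^{-3/2})$ | depends on the cost of derivatives |
| $G(z)\le\delta$, quadratic $f$ | $O(1+\Delta/\delta)$ | $\widetilde O((1+\Delta/\delta)d^{2.38})$ |
| $P_*(\kappa)$ LCP | $O((1+\kappa)(1+\log(f^0/\epsilon)))$ | $\widetilde O((1+\kappa)n^{2.38})$ |
| $P_*(\kappa)$ LCP, given decomposition of width $w$ | the same | $\widetilde O((1+\kappa)n(w+1)^3)$, expected |

TABLE 1. Complexity results under the assumptions of Theorems 5.1 and 5.4.

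## 6. Concluding remarks

The factor $O(1+\kappa)$ that El Ghami and Steihaug [9] found for kernel-function algorithms does not depend on the algorithm. Up to logarithmic factors, a $P_*(\kappa)$ LCP with a given strictly feasible point costs no more than $1+\kappa$ LO problems of the same size and sparsity. Improved high-accuracy algorithms for general dense or sparse LO therefore carry over without a new analysis. The $P_*(\kappa)$ property enters only through Lemma 5.3. The rest of the argument holds for every quadratic function, and it removes both the dimension and the curvature from the number of iterations.

The dependence on $\kappa$ remains linear, so the results do not give a polynomial algorithm for all $P_*$ matrices. If each Newton system in [17] is solved from scratch as a dense system, Corollary 5.7(ii) improves on that bound, up to logarithmic factors, for $1+\kappa$ below $n^{9/4}$. For larger $\kappa$ the bound of [17] is better. We do not know whether a dimension-free number of LO problems of this size can be sublinear in $\kappa$. The constants have not been optimized, and we make no claim about practical performance.
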